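# A Short Proof of Barron's Criterion for the Exponential Convergence of Posterior Probabilities

Claude

*Autonomous unpublished manuscript*

## Summary

Barron (1988) characterized the sequences of parameter sets whose posterior probabilities tend to one exponentially fast. The usual proofs under a relative entropy condition on the prior estimate the numerator and the denominator in Bayes' rule by two separate arguments. We show that the second argument can be omitted. A series that converges on average over the prior converges at some one parameter value close to the truth, and a change of measure to that value finishes the proof. We obtain the whole theorem: both directions, both modes of convergence, dependent data, models that vary with the sample size, and the original exponents. We also give a short construction of the tests needed for the application to densities.

*Key words and phrases.* Posterior distribution, consistency, relative entropy, change of measure, hypothesis testing.

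## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with distribution $P$ and density $p$ with respect to a sigma-finite measure $\lambda$, and write $X^n=(X_1,\ldots,X_n)$. A jointly measurable family of densities $q_\theta$, with distributions $Q_\theta$, and a prior probability $\nu$ on $\Theta$ determine the posterior $\nu(\cdot\mid X^n)$. Write $D(p\|q)=\int p\log(p/q)$. The basic assumption is that of Schwartz (1965).

**(A)** $\nu\{\theta: D(p\|q_\theta)<\varepsilon\}>0$ for every $\varepsilon>0$.

Call a sequence $a_n\ge 0$ *exponentially small* if $\limsup n^{-1}\log a_n<0$.

**Proposition 1** (Barron 1988, Proposition 1): *Assume (A), and let $A_n\subset\Theta$ be measurable. Then $\nu(A_n^c\mid X^n)$ is almost surely exponentially small if and only if there are measurable sets $B_n,C_n$ of parameters and $S_n$ of samples such that*

(i) $A_n\cup B_n\cup C_n=\Theta$;

(ii) *$\nu(B_n)$ is exponentially small;*

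(iii) *$\sup_{\theta\in C_n}Q_\theta^n(S_n^c)$ is exponentially small, and almost surely $X^n\notin S_n$ for all large $n$.*

Our purpose is a simpler proof of this result and of its general form, Barron's Theorem 5, which is contained in Theorem 3 below.

The idea is as follows. Conditions (i)–(iii) make a certain exponentially weighted series of posterior probabilities integrable under the Bayesian marginal law of the data. The series is therefore integrable under $Q_\theta$ for almost every $\theta$. By (A), one such $\theta$ is close to $p$ in relative entropy. Changing from this $Q_\theta$ to $P$ costs only a small part of the exponential weight.

The criterion was designed for density estimation. Let $d(p,q)=\int|p-q|$. For a countable measurable partition $T$, let $d_T(P,Q)=\sum_{E\in T}|P(E)-Q(E)|$. Let $q^T$ equal $Q(E)/\lambda(E)$ on each cell $E$, or zero if $\lambda(E)$ is zero or infinite. Partitions $T_n$ have *effective cardinality of order $n$* if, for each $\delta>0$, some $O(n)$ cells of $T_n$ carry $P$-probability at least $1-\delta$. They are *rich* if $d(q,q^{T_n})\to0$ for every density $q$. Barron's smoothness condition is the following.

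**(B)** For each $\varepsilon>0$ there are rich partitions $T_n$, of effective cardinality of order $n$, for which $\nu\{\theta:d(q_\theta,q_\theta^{T_n})>\varepsilon\}$ is exponentially small.

**Proposition 2** (the posterior assertions of Barron's Propositions 2 and 3): *Assume (A) and let $\varepsilon>0$.*

(a) *If $T_n$ has effective cardinality of order $n$, the posterior probability of $\{\theta:d_{T_n}(P,Q_\theta)\ge\varepsilon\}$ is almost surely exponentially small.*

(b) *If (B) holds, the same is true of $\{\theta:d(p,q_\theta)\ge\varepsilon\}$. Hence the posterior mean density converges to $p$ in $L^1$ almost surely.*

Section 2 compares the argument with earlier ones. Section 3 contains the complete proof of the main theorem and of Proposition 1. The last two sections are supplements on which that proof does not depend. Section 4 treats relative entropy rates, and Section 5 proves Proposition 2.

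## 2. History and Discussion

Schwartz (1965) obtained consistency from (A) and the existence of tests. Barron (1988) allowed the untested sets $B_n$ and proved the converse. His sufficiency proof has two parts.

1. Off the critical region, the numerator $\int_{A_n^c}\prod_i (q_\theta/p)(X_i)\,d\nu$ is bounded above by Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma (his Lemma 6).
2. The denominator $\int_\Theta\prod_i (q_\theta/p)(X_i)\,d\nu$ is bounded below (his Lemma 10). A strong law is applied at every $\theta$ in a neighborhood. Fubini's theorem then exchanges the null sets of samples and of parameters, and Fatou's lemma takes the limit through the integral.

Later treatments keep this division; see Ghosh and Ramamoorthi (2003, Lemma 4.4.1 and Theorem 4.4.3). For independent data, the second part can be shortened by applying Jensen's inequality to the prior conditioned on a neighborhood, and then the strong law to the averaged log likelihood ratio (Ghosal and van der Vaart 2017, Chapter 6). It remains a separate estimate.

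Two papers are closest to ours. Xing and Ranneby (2008) reprove the criterion for independent data through the averaged error $\int_{A_n^c}Q_\theta^n(S_n^c)\,d\nu$, which we also use. They quote the denominator bound from Barron, Schervish and Wasserman (1999, Lemma 4). Kleijn (2021) bounds the posterior under a Bayesian marginal law and transfers the bound to the true law by *remote contiguity*. Lemma 4 below is a transfer of that kind. Kleijn's Example 3.2 notes remote contiguity with respect to individual members of a relative entropy neighborhood, but his consistency theorem (Theorem 4.2) requires it with respect to a mixture.

Our simplification is to choose one parameter value *before* changing measure. The integration of part 1, carried out at that value, then does the work of both parts. No lower bound on a mixture likelihood is needed, so the Fatou or Jensen argument disappears. Sufficiency uses only Tonelli's theorem and the strong law for one log likelihood ratio.

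The ingredients are old. The change of measure is the one in Stein's lemma (Chernoff 1956), and selection by averaging is familiar from random coding. Choi and Ramamoorthi (2008, Lemma 5.1) select a parameter in this way to transfer a null set at a fixed sample size. We have not seen the selection used to remove the denominator bound. When that bound is instead *assumed*, as condition (M) below, no selection is needed and our argument is a condensed form of part 1. The short proof of necessity is Barron's (his Lemma 7).

## 3. Convergence of Posterior Probabilities

For each $n$, let $X^n$ be a random element of an arbitrary measurable space, with law $P^n$ and density $p^n$ with respect to a sigma-finite measure $\lambda^n$. All the $X^n$ are defined on one probability space. Let $Q_\theta^n$, $\theta\in\Theta_n$, be probability measures with jointly measurable densities $q_\theta^n$, and let $\nu_n$ be a measure on $\Theta_n$ of mass at most one. Integrals with no measure shown are with respect to $\lambda^n$. Given measurable $A_n\subset\Theta_n$, put

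$$m^n(x)=\int_{\Theta_n} q_\theta^n(x)\,d\nu_n,\qquad \pi_n(x)=\nu_n(A_n^c\mid x)=\frac1{m^n(x)}\int_{A_n^c}q_\theta^n(x)\,d\nu_n ,$$

with $\pi_n=\nu_n(A_n^c)$ where $m^n$ is zero or infinite. Since $\int m^n\le1$, the function $m^n$ is finite almost everywhere. Tonelli's theorem thus gives, for every measurable $S$,

$$\int_{S^c}\pi_n\,m^n=\int_{A_n^c}Q_\theta^n(S^c)\,d\nu_n. \tag{1}$$

Fix one of the following two meanings for the statement that events $F_n$ hold *eventually*:

- *in probability:* the probability of $F_n$ tends to one;
- *almost surely:* with probability one, $F_n$ occurs for all large $n$.

The second implies the first, and each is preserved by intersecting two sequences of events. Barron's *merging* hypothesis, in either mode, is

**(M)** For every $\varepsilon>0$, eventually $p^n(X^n)\le e^{n\varepsilon}m^n(X^n)$.

Whenever we assume (A), the independent setting of Section 1 is understood.

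**Theorem 3:** *Assume (M) or (A). The following are equivalent.*

(I) *For some $r>0$, eventually $\pi_n(X^n)<e^{-nr}$.*

(II) *There are $r_1,r_2>0$ and measurable sets $B_n,C_n,S_n$ such that $X^n\notin S_n$ eventually and*

$$A_n\cup B_n\cup C_n=\Theta_n,\qquad \nu_n(B_n)\le e^{-nr_1},\qquad \sup_{\theta\in C_n}Q_\theta^n(S_n^c)\le e^{-nr_2}. \tag{2}$$

*More precisely, (II) gives (I) for every $0<r<\min(r_1,r_2)$, even if (2) holds only for large $n$. Conversely, (I) gives (II), with (2) valid for all $n$, for any $r_1,r_2>0$ with $r_1+r_2\le r$.*

Under (M), the two meanings of "eventually" give the two parts of Barron's Theorem 5. The proof rests on one lemma.

**Lemma 4:** *Assume (M) or (A). If $h_n\ge0$ are measurable and $\sum_n e^{n\varepsilon}\int h_n m^n<\infty$ for some $\varepsilon>0$, then eventually $h_n(X^n)<1$.*

**Proof of Lemma 4:** We first find functions $g^n\ge0$ such that

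$$\sum_n e^{n\varepsilon}\int h_n\,g^n<\infty\qquad\text{and}\qquad X^n\in G_n:=\{p^n\le e^{n\varepsilon}g^n\}\ \text{ eventually}.$$

Under (M), take $g^n=m^n$. Under (A), the series $\sum_n e^{n\varepsilon}\int h_nq_\theta^n$ has a finite $\nu$-integral, so it converges for almost every $\theta$. In particular it converges for some $\theta$ with $D(p\|q_\theta)<\varepsilon$. Fix this $\theta$ and take $g^n=q_\theta^n$. The second requirement holds because, by the strong law, $n^{-1}\sum_{i\le n}\log (p/q_\theta)(X_i)\to D(p\|q_\theta)<\varepsilon$ almost surely.

In either case,

$$E\sum_n (h_n1_{G_n})(X^n)=\sum_n\int_{G_n}h_n\,p^n\le\sum_n e^{n\varepsilon}\int h_n\,g^n<\infty .$$

Hence $(h_n1_{G_n})(X^n)\to0$ almost surely. Since $X^n\in G_n$ eventually, the lemma follows. ∎

**Proof of Theorem 3:** Suppose (II). Let $0<r<\min(r_1,r_2)$ and $h_n=e^{nr}\pi_n1_{S_n^c}$. Each $\int h_nm^n$ is finite, and for large $n$, (1) and (2) give

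$$\int h_n\,m^n\le e^{nr}\left(e^{-nr_1}+e^{-nr_2}\right).$$

So Lemma 4 applies for small $\varepsilon$. Eventually both $h_n(X^n)<1$ and $X^n\notin S_n$, which gives (I).

Suppose (I), and let $r_1+r_2\le r$. Put

$$S_n=\{\pi_n\ge e^{-nr}\},\qquad C_n=\{\theta:Q_\theta^n(S_n^c)\le e^{-nr_2}\},\qquad B_n=A_n^c\setminus C_n .$$

Only the bound on $\nu_n(B_n)$ needs checking. By (1),

$$e^{-nr_2}\nu_n(B_n)\le\int_{A_n^c}Q_\theta^n(S_n^c)\,d\nu_n=\int_{S_n^c}\pi_n\,m^n\le e^{-nr}.\qquad ∎$$

**Remarks:** The parameter chosen in Lemma 4 depends on the sequence $(h_n)$, but not on $n$ or on the data. This is why one application of the strong law suffices.

Proposition 1 is the almost sure case under (A). Its wording can be read as allowing the exponent of the posterior to depend on the sample path, but this makes no difference. The quantity $\limsup n^{-1}\log\pi_n(X^n)$ is unchanged by finite permutations of the independent, identically distributed $X_i$. It is therefore almost surely constant, by the zero-one law of Hewitt and Savage (1955).

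The classical denominator bound, that (A) implies (M), was not used. It can be recovered from Lemma 4 by taking $h_n$ to be the indicator of $\{p^n>e^{2n\varepsilon}m^n\}$, for which $\int h_nm^n\le e^{-2n\varepsilon}$.

## 4. Merging and Relative Entropy Rates

Barron also checks (M) for dependent data and varying priors. Selecting one parameter handles these cases as well.

First let $\Theta$ be fixed, and suppose that $d\nu_n\ge w_n\,d\tilde\nu$. Here $\tilde\nu$ is a probability measure, and the measurable weights $w_n\ge0$ satisfy $\liminf n^{-1}\log w_n(\theta)\ge0$ for $\tilde\nu$-almost every $\theta$. Assume that for each $\varepsilon>0$ there is a set of positive $\tilde\nu$-measure, each point $\theta$ of which satisfies

$$p^n(X^n)\le e^{n\varepsilon/2}q_\theta^n(X^n)\quad\text{eventually}. \tag{3}$$

Since $m^n\ge\int w_n(\theta)q_\theta^n\,d\tilde\nu$, the proof of Lemma 4 applies with $g^n=w_n(\theta)q_\theta^n$ for one such $\theta$. Theorem 3 therefore holds under this assumption too.

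For example, let the data be stationary and ergodic on a standard Borel space, and let $Q_\theta$ be Markov of finite order with stationary transitions. When the rate $\bar D(\theta)=\lim n^{-1}D(p^n\|q_\theta^n)$ is finite, the ergodic theorem for densities (Barron 1985) states that $n^{-1}\log(p^n/q_\theta^n)(X^n)\to\bar D(\theta)$ almost surely. Thus (3) holds whenever $\bar D(\theta)<\varepsilon/2$.

For convergence in probability no ergodic theorem is needed, and the selected parameter may vary with $n$.

**Lemma 5:** *In the setting of Section 3, let $K_{n,\varepsilon}=\{\theta:D(p^n\|q_\theta^n)<n\varepsilon\}$. If $n^{-1}\log\nu_n(K_{n,\varepsilon})\to0$ for every $\varepsilon>0$, then (M) holds in probability.*

**Remark:** The hypothesis is Barron's condition (A′). His Lemma 8 also gives convergence in information, which Theorem 3 does not require.

**Proof of Lemma 5:** Fix $\delta,\varepsilon>0$ and let $E_n=\{p^n>e^{2n\delta}m^n\}$. Then $\int Q_\theta^n(E_n)\,d\nu_n=\int_{E_n}m^n\le e^{-2n\delta}$. For large $n$ the set $K_{n,\varepsilon}$ has prior mass at least $e^{-n\delta}$, so it contains a $\theta$ with $Q_\theta^n(E_n)\le e^{-n\delta}$. The log-sum inequality on the partition $\{E_n,E_n^c\}$ gives

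$$n\varepsilon>D(p^n\|q_\theta^n)\ge n\delta\,P^n(E_n)-\log2 .$$

Hence $\limsup P^n(E_n)\le\varepsilon/\delta$. Now let $\varepsilon\to0$. ∎

## 5. Consistency for Densities

Proposition 2 needs tests on partitions with $Kn$ cells, where $K$ may be large. Their existence is a theorem of Barron (1989), which the 1988 report quotes. We give a direct proof using a weighted form of the empty cell statistic (David 1950). The plan of separating means by convexity and then using bounded differences appears in Diakonikolas, Gouleakis, Peebles and Price (2018). Their statistic has no closed-form mean, and they first reduce to a uniform null hypothesis. The statistic below has an explicit mean and needs no such reduction.

We use McDiarmid's (1989) inequality. If a function $W$ of $n$ independent variables changes by at most $b$ when one variable is changed, then for $t>0$ each of the events $W-EW\ge t$ and $W-EW\le -t$ has probability at most $\exp\{-2t^2/(nb^2)\}$.

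**Lemma 6:** *Let $n\ge2$, $K\ge1$ and $0<\varepsilon\le2$. Suppose that some collection of at most $Kn$ cells of $T$ has $P$-probability at least $1-\varepsilon/8$. Put $\gamma=2^{-21}\varepsilon^6/K^2$. Then there is a set $S$ of samples such that $P^n(S)\le e^{-n\gamma}$, and $Q^n(S^c)\le e^{-n\gamma}$ whenever $d_T(P,Q)\ge\varepsilon$.*

**Proof of Lemma 6:** Write $p_j,q_j$ for the probabilities of cell $j$, and $N_j$ for its sample count. Let $a=\varepsilon/(8K)\le1/4$ and $H=\{j:p_j\ge a/n\}$. The cells outside $H$ have total $P$-probability at most $\varepsilon/8+Ka=\varepsilon/4$. If $d_T(P,Q)\ge\varepsilon$, then $\sum_j(p_j-q_j)^+\ge\varepsilon/2$, so

$$\sum_{j\in H}(p_j-q_j)^+\ge\varepsilon/4. \tag{4}$$

With $c=a(1-a/n)^{n-1}$ and $0^0=1$, define

$$W=\sum_{j\in H}\left[p_j\Big(1-\frac a{np_j}\Big)^{N_j}+\frac{cN_j}n\right].$$

The binomial generating function gives

$$E_QW=\sum_{j\in H}p_j\,\psi(q_j/p_j),\qquad \psi(u)=(1-au/n)^n+cu,\quad 0\le u\le n/a .$$

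The function $\psi$ is convex, and $\psi'(1)=0$ by the choice of $c$. On $[0,1]$,

$$\psi''(u)=a^2(1-1/n)(1-au/n)^{n-2}\ge a^2(1-a)/2\ge a^2/4 .$$

Thus $\psi(u)-\psi(1)\ge(a^2/8)\big((1-u)^+\big)^2$ throughout $[0,n/a]$. By the Cauchy–Schwarz inequality and (4),

$$E_QW-E_PW\ge\frac{a^2}8\Big(\sum_{j\in H}(p_j-q_j)^+\Big)^2\ge\frac{a^2\varepsilon^2}{128}=:2t .$$

Adding an observation to any cell changes $W$ by an amount in $[(c-a)/n,\;c/n]$. This includes the change $0$ for cells outside $H$, because $0\le c\le a$. Replacing one observation therefore changes $W$ by at most $a/n$. For $S=\{W\ge E_PW+t\}$, McDiarmid's inequality bounds both errors by $\exp\{-2nt^2/a^2\}=e^{-n\gamma}$. ∎

**Proof of Proposition 2:** We may assume $\varepsilon\le2$. For (a), Lemma 6 applies to $T_n$ for all large $n$ with one value of $K$. The probabilities $P^n(S_n)$ are summable, so almost surely $X^n\notin S_n$ for large $n$. Apply Proposition 1 with $B_n$ empty and $C_n=A_n^c=\{\theta:d_{T_n}(P,Q_\theta)\ge\varepsilon\}$.

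For (b), take the partitions that (B) provides for $\varepsilon/3$. The triangle inequality gives

$$d(p,q_\theta)\le d(p,p^{T_n})+d_{T_n}(P,Q_\theta)+d(q_\theta^{T_n},q_\theta).$$

The first term is below $\varepsilon/3$ for large $n$. The set $\{\theta:d(p,q_\theta)\ge\varepsilon\}$ is then covered by

$$B_n=\{\theta:d(q_\theta,q_\theta^{T_n})>\varepsilon/3\}\quad\text{and}\quad C_n=\{\theta:d_{T_n}(P,Q_\theta)\ge\varepsilon/3\}.$$

By (B) and Lemma 6, Theorem 3 applies. Finally, by convexity the posterior mean density $\hat p_n$ satisfies

$$d(p,\hat p_n)\le\varepsilon+2\,\nu(\{\theta:d(p,q_\theta)\ge\varepsilon\}\mid X^n).$$

Let $n\to\infty$, and then let $\varepsilon\to0$ along a sequence. ∎

## References

Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.* **13** 1292–1303.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Dept. of Statistics, Univ. of Illinois.

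Barron, A. R. (1989). Uniformly powerful goodness of fit tests. *Ann. Statist.* **17** 107–124.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

Chernoff, H. (1956). Large-sample theory: parametric case. *Ann. Math. Statist.* **27** 1–22.

Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3** 170–186.

David, F. N. (1950). Two combinatorial tests of whether a sample has come from a given population. *Biometrika* **37** 97–110.

Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2018). Sample-optimal identity testing with high probability. *Proc. ICALP 2018*. Full version: arXiv:1708.02728.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics.* Springer, New York.

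Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.* **80** 470–501.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202. Numbering follows arXiv:1611.08444.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Geb.* **4** 10–26.

Xing, Y. and Ranneby, B. (2008). Both necessary and sufficient conditions for Bayesian exponential consistency. arXiv:0812.1084.
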